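# A LOWER BOUND FOR INTERCHANGE HEURISTICS FOR THE GENERALIZED ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the interchanges made when the solution of Trick's linear relaxation heuristic is improved by reassigning at most $k$ jobs at a time. The count is polynomial if $k=1$, or if $k=2$ and there are two machines. For every other fixed $k\ge2$ and fixed number of machines $m\ge 2$, we construct instances with $n$ jobs that require $2^{\Omega(n)}$ interchanges, however the interchanges are selected. In these cases, predicting the final assignment is PSPACE–hard. In particular, swaps on three machines are enough. The instances have polynomially bounded sizes and exponentially large costs.

## 1 Introduction

In the generalized assignment problem, $n$ jobs are to be placed at least total cost on $m$ machines of limited capacity. The size and the cost of a job may vary from machine to machine. Heuristics for the problem commonly finish by moving single jobs and swapping pairs of jobs until no saving remains. The same moves underlie more elaborate searches ([11]).

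Trick ([10]) gives a heuristic that solves at most $m+1$ linear relaxations, and in his experiments he follows it by such interchanges. In Section 3 of that paper he suggests that the number of interchanges has no polynomial bound unless they are restricted in some further way. One might still hope for a bound by selecting them well, or by keeping the number of machines small. One might also rely on the starting solution, which agrees with an optimum of the relaxation on all but $m$ jobs.

The complexity theory of local search was begun by Johnson, Papadimitriou and Yannakakis ([6]). Schäffer and Yannakakis ([9]) obtain exponential bounds for every selection rule, together with PSPACE–hardness, for maximum cut and related problems. For the traveling salesman problem, see Chandra, Karloff and Tovey ([2]) and Heimann, Hoang and Hougardy ([5]). Kaznatcheev and Volgering ([7]) obtain an exponential bound for every rule on constraint problems of pathwidth three, which are easy to solve exactly.

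Two recent papers are closest to this one. Rohwedder, Safari and Vredeveld ([8]) treat makespan on identical machines. They give a polynomial bound for swaps on two machines, and an exponential sequence of badly chosen interchanges of three jobs. Ganian, Hoang, Komusiewicz and Morawietz ([4]) give an exponential bound for every rule for weighted independent set, when three vertices may be changed at once. That problem has a constraint for each edge of a graph. We have only two or three capacity constraints, and we know of no earlier superpolynomial bound in this setting.

In this paper we show that the three hopes above fail even in combination. On three machines, Trick's heuristic can return a solution from which exponentially many swaps follow, each the only improvement available. On two machines the same happens as soon as three jobs may move at once. This determines all fixed numbers of machines and interchange sizes for which the number of interchanges is polynomial. The construction also gives an exponential bound for swaps in the ordinary assignment problem, from a prescribed start.

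## 2 Formulation and Starting Solutions

Machine $i$ has capacity $b_i$, and job $j$ has size $a_{ij}$ and cost $c_{ij}$ on machine $i$. The *generalized assignment problem (GAP)* is to minimize $\sum_{i,j}c_{ij}x_{ij}$ subject to

$$\sum_j a_{ij}x_{ij}\le b_i\ \text{ for all } i,\qquad \sum_i x_{ij}=1\ \text{ for all } j,\qquad x_{ij}\in\{0,1\}.$$

Its relaxation, *LGAP*, requires $x_{ij}\ge0$ in place of integrality. A variable is *useless* if $a_{ij}$ exceeds the remaining capacity of machine $i$. The heuristic of [10] is as follows.

**LR–Heuristic.**

Step 0) Discard the useless variables. Stop when no variable is left.

Step 1) Find an optimal basic solution of LGAP.

Step 2) Make permanent every assignment with $x_{ij}=1$, reduce the capacities accordingly, and return to Step 0.

A *$k$–interchange* changes the machine of at most $k$ jobs. It is *improving* if the new assignment is feasible and strictly cheaper. By *$k$–opting* we mean making improving $k$–interchanges until none is left. Thus 2–opting includes both the single moves and the swaps of [10].

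We first dispose of the easy cases. The rank argument used here is standard (see [4, 8]).

**Theorem 1** *1–opting makes at most $n(m-1)$ interchanges. On two machines, 2–opting makes at most $n(n+1)/2$ interchanges.*

PROOF: Under 1–opting a job only moves to a machine that is cheaper for it, which gives the first bound.

For two machines, number the jobs in nondecreasing order of $|c_{1j}-c_{2j}|$. Choose a cheapest machine for each job, and call the job misplaced when it is on the other. An improving 2–interchange either shrinks the set of misplaced jobs or replaces one of them by a job of smaller number. So the sum of their numbers decreases. □

For the lower bounds it is convenient to hold the machine loads constant. A *system* consists of machines, jobs, a set of permitted pairs $(i,j)$, and a starting assignment $\sigma_0$ that uses permitted pairs. Each permitted pair has a positive integer size $a_{ij}$ and an integer cost $c_{ij}$. An assignment is *balanced* if it uses permitted pairs and gives each machine the same load as $\sigma_0$.

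The system is *$k$–forced with length $T$* if there are assignments $\sigma_0,\dots,\sigma_T$ with the following property. For $l<T$, the only cheaper balanced assignment within one $k$–interchange of $\sigma_l$ is $\sigma_{l+1}$, and for $\sigma_T$ there is none.

We may give any machine, old or new, a job that is permitted nowhere else without affecting this property. So we can add machines freely, and we assume that $\sigma_0$ uses every machine.

**Lemma 1** *From a system with $m\ge2$ machines, $n$ jobs and sizes at most $A$, one can construct in polynomial time an instance of GAP with the same machines and $m$ additional jobs $f_1,\dots,f_m$. Its sizes and capacities are positive integers of order $O(n^2A)$. If assignments of the system are extended by placing each $f_i$ on machine $i$, then:*

*(a) LR–Heuristic returns $\sigma_0$, and each relaxation it solves has a unique optimum.*

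*(b) Every balanced assignment $\sigma$ is feasible. The feasible assignments cheaper than $\sigma$ are exactly the balanced assignments that are cheaper in the system.*

PROOF: Let $L_i\ge1$ be the load of machine $i$ under $\sigma_0$, and let $M=1+2n\max|c_{ij}|$. Let $\delta_{ij}$ be 0 if $\sigma_0$ puts $j$ on $i$, and 1 otherwise. Define capacities, and sizes and costs of the permitted pairs, by

$$b_i=4nL_i+2n,\qquad a'_{ij}=4na_{ij}+\delta_{ij},\qquad c'_{ij}=c_{ij}-4nMa_{ij}.$$

Job $f_i$ has size $n$ on machine $i$ and size $3n$ on machine $i+1$, with indices taken cyclically. On either machine its cost is $-M$ times its size. Every other pair $(i,j)$ has size $b_i+1$ and cost 0, and so is useless from the outset. (Adding a constant to all costs makes them positive and changes nothing below.)

(a) The cost of a solution $x$ of the first relaxation is

$$\sum_{i}\sum_{j\text{ original}}(c_{ij}+M\delta_{ij})\,x_{ij}\;-\;M\cdot(\text{total load of }x).$$

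The first term is least exactly when the original jobs follow $\sigma_0$. The second is at least $-M\sum_i b_i$, with equality exactly when every machine is full.

Let $y_i$ be the fraction of $f_i$ on machine $i$. When the original jobs follow $\sigma_0$, machine $i$ is full if and only if $ny_i+3n(1-y_{i-1})=2n$. This says that $y_i-\frac12=3(y_{i-1}-\frac12)$, and the only cyclic solution is $y_i=\frac12$ for all $i$. The resulting $x$ uses no useless variable, since $b_i\ge6n$. It is therefore the unique optimum.

The original jobs are now fixed, leaving capacity $2n$ on each machine. The variables of size $3n$ become useless, and the second relaxation must place $f_i$ on machine $i$.

(b) A balanced assignment loads machine $i$ by at most $4nL_i+n+n=b_i$. Its cost is its cost in the system plus a constant.

Now take any feasible assignment. Measured in the sizes $a_{ij}$, its original jobs load machine $i$ by at most $L_i$. Call the machine short if the inequality is strict. Job $f_{i-1}$ fits on machine $i$ only if that machine is short. Hence, if no machine is short, the assignment is balanced and each $f_i$ is on machine $i$.

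Otherwise, compare it with $\sigma$. Each short machine adds at least $4nM$ to the cost through the terms $-4nMa_{ij}$, and recovers at most $2nM$ by receiving $f_{i-1}$. The terms $c_{ij}$ differ by less than $M$ in total. So the assignment costs more than $\sigma$. □

It remains to construct long forced systems.

## 3 Programs and Tracks

We begin with a simple model of computation. It is a variant of the train sets of Chalcraft and Greene [1] and the switch graphs of Dohrau et al. [3], with a linear quantity that decreases at each move.

A *program* has a finite set of nodes, one of them the start, and each node holds a bit. For each node $q$ and each $\beta\in\{0,1\}$ there is at most one *arc* $(q,\beta)$. An arc has a destination $q'$ and a *command* $(s,\gamma)$, where $s$ is a node and $\gamma\in\{0,1\}$.

At a node $q$ holding $\beta$, the program halts if the arc $(q,\beta)$ is absent. Otherwise it executes the arc: it changes the bit of $s$ from $\gamma$ to $1-\gamma$ and goes to $q'$.

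The program is *proper* if two conditions hold. First, every command that is executed does find the bit of $s$ equal to $\gamma$. Second, the program comes with integers $\varphi(q)$ and $w(q)$ for each node, such that every arc satisfies

$$\Delta:=\varphi(q)-\varphi(q')+(2\gamma-1)\,w(s)\ \ge\ 1. \tag{1}$$

Executing the arc lowers $\varphi(\text{current node})+\sum_s w(s)\,\mathrm{bit}(s)$ by $\Delta$, so a proper program halts.

**Lemma 2** *(a) For each $r\ge1$ there is a proper program with $r+1$ nodes and $2r$ arcs that executes $2^{r+1}-2$ arcs.*

*(b) It is PSPACE–hard to determine the final bit of a given node of a proper program.*

PROOF: A *counter with exit $z$* has nodes $q_0,\dots,q_r$, all holding 1 at first. For $i<r$, the arc $(q_i,\beta)$ has command $(q_i,\beta)$. It leads to $q_{i+1}$ if $\beta=0$ and to $z$ if $\beta=1$. Node $q_r$ has no arcs.

Each entry at $q_0$ subtracts one, modulo $2^r$, from the binary number held in $q_0,\dots,q_{r-1}$. The first $2^r-1$ entries lead to $z$, and the next halts at $q_r$. Set

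$$\varphi(q_i)=-(2^i-1)B,\qquad w(q_i)=2^iB-1,\qquad\text{where } B=\varphi(z)+2 .$$

Then $\Delta=1$ on every arc of the counter.

(a) Start at $q_0$ and take $z=q_0$, so that $B=2$. For $i<r$ the bit of $q_i$ changes $2^{r-i}$ times, and these numbers sum to $2^{r+1}-2$.

(b) Take a deterministic Turing machine with state set $S$ that stays within a given binary tape of $N$ cells and halts. Finding the final content of the first cell is PSPACE–hard. We may assume that each move complements the scanned cell, since a move that does not can be replaced by two that do, the first leaving the head in place.

Create a node $(\rho,l)$ for each state $\rho$ and cell $l$. It holds the content of cell $l$ and has $\varphi=|S|$ and $w=0$. Start at the node of the initial state and cell.

Suppose the machine, reading $\beta$, passes from $(\rho,l)$ to $(\rho',l')$. Let the arc $((\rho,l),\beta)$ begin a path of $|S|$ arcs, whose commands are $((\rho'',l),\beta)$ for $\rho''\in S$. The inner nodes of the path are new, hold 0, and have $w=0$ and $\varphi=|S|-1,\dots,1$. The path ends at the node $q_0$ of a new counter with exit $(\rho',l')$, where $r$ is least with $2^r>|S|N2^N$.

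Condition (1) holds, and each path updates all copies of the scanned cell. The machine makes fewer than $|S|N2^N$ moves, so no counter runs out. The program is therefore proper and ends holding the final tape. It can be written down in polynomial time. □

We next replace a proper program by two points moving through a graph $G$. The vertices of $G$ will be properly colored 0, 1, 2.

Each node $q$ has eight *public* vertices $u_0(q),\dots,u_4(q),v_0(q),v_1(q),e(q)$. The path $u_0u_1u_2u_3u_4$ is its *stem*, colored $0,1,2,0,1$. The cycle $u_4v_0ev_1u_4$ is its *switch*, with $v_0,v_1$ colored 2 and $e$ colored 1.

Each arc $(q,\beta)$, with destination $q'$ and command $(s,\gamma)$, has a walk $p_0,\dots,p_{27}$ in which

$$p_i=u_i(q)\ \text{ and }\ p_{23+i}=u_i(q')\quad(0\le i\le4),\qquad p_5=v_\beta(q),\qquad p_{13}=e(s).$$

The other $p_i$ are new vertices, *private* to the arc, and we add the edges of the walk that meet them. The color of $p_i$ is $i \bmod 3$ for $i\le18$ and $(i+1)\bmod 3$ for $i\ge19$. This agrees with the colors of the public vertices. The added paths have lengths 8 and 10, so $G$ is simple and has no triangle.

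A *position* is one of the ordered pairs $(t,h)$ of vertices specified below. We call $t$ its *tail* and $h$ its *head*. Each node $q$ has the *home position* $(u_0(q),u_4(q))$. Each arc has a list of 51 positions leading from the home of $q$ to the home of $q'$. Writing $i$ for $p_i$, and $v=v_\gamma(s)$, $u=u_4(s)$, $v'=v_{1-\gamma}(s)$, the list is

$$\begin{aligned}
&(0,4),(0,5),(1,5),(1,6),\ \dots,\ (13,17),(13,18),\\
&(v,18),(u,18),(u,19),(u,20),(v',20),(13,20),\\
&(14,20),(14,21),(15,21),(15,22),(16,22),(16,23),(17,23),(17,24),\\
&(18,24),(19,24),(20,24),(20,25),(21,25),(21,26),(22,26),(22,27),(23,27).
\end{aligned}\tag{2}$$

The first row consists of $(i,i+4),(i,i+5)$ for $i=0,\dots,13$.

The passage from one position of a list to the next is a *step*. It moves either the head or the tail along an edge, and each list has 23 head steps and 27 tail steps. The tail follows the head along the walk, except for one detour around the switch of $s$.

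**Lemma 3** *(a) The two vertices of a position are nonadjacent and differently colored. No unordered pair occurs twice in the lists, except for home positions at their ends.*

*(b) If two positions have the same tail and adjacent heads, or the same head and adjacent tails, then a step joins them in one direction or the other.*

*(c) Exactly one step leaves each position that is not a home. Only head steps along switch edges leave a home.*

*(d) The head crosses each edge in at most one direction. Only stem edges are crossed by more than one head step, and the tail crosses these only in the same direction as the head.*

PROOF: Parts (a) and (b) are a check of (2). The colors can be read off directly. Recall that a private vertex $p_i$ is adjacent only to $p_{i-1}$ and $p_{i+1}$ of its own arc.

A position with two private vertices belongs to one list and occurs there once. The index of its head exceeds that of its tail by at least four. So (a) holds for such positions.

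The positions with a given private tail, or a given private head, are consecutive in one list. There are at most two of them, except for the heads 18 and 20. For these the tails form the chordless paths $13,v,u$ and $u,v',13,14$. So (b) holds when the common vertex is private.

Table 1 gives the partners of the public vertices. Each group of indices is a stretch of consecutive positions, and is repeated for every arc that uses the vertex in that way. The home position is entered once.

| Vertex | Heads, when it is the tail | Tails, when it is the head |
|---|---|---|
| $u_0$ | 4, 5 | 16, 17 |
| $u_1$ | 5, 6 | 17, 18, 19, 20 |
| $u_2$ | 6, 7 | 20, 21 |
| $u_3$ | 7, 8 | 21, 22 |
| $u_4$ | 8, 9; 18, 19, 20 | 22, 23 |
| $v_0$ or $v_1$ | 9, 10; 18; 20 | 0, 1 |
| $e$ | 17, 18; 20 | 8, 9 |

Table 1: Partners of Public Vertices

No row contains a neighbor of its vertex or repeats an index. Every position other than a home contains a private vertex or is $(0,5)$ or $(1,5)$, and so determines its arc. This completes (a).

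Within one entry of the table, the only edges join successive members of one group of one arc. This follows from the adjacencies of private vertices and the fact that $v_0$ and $v_1$ are nonadjacent. This completes (b).

Part (c) follows from (a). For (d), the head always moves from $p_i$ to $p_{i+1}$. For $4\le i\le22$ this edge determines both the arc and $i$. Stems are crossed only from $u_0$ toward $u_4$. □

Now give each edge a *marker*, which sits at one of its ends. A *state* is a position together with a placement of the markers.

- A head step from $h$ to $h'$ is *enabled* if it leaves the current position and the marker of $hh'$ is at $h$. It moves the marker to $h'$.
- A tail step from $t$ to $t'$ is *enabled* if it leaves the current position and the marker of $tt'$ is at $t'$. It moves the marker to $t$.

We encode the program, standing at node $q$, by the following state. The position is the home of $q$. The switch of a node holding $\beta$ is oriented as the cycle

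$$e\to v_\beta\to u_4\to v_{1-\beta}\to e, \tag{3}$$

and each of its markers is at the end to which its edge points. The markers of the stem of $q$ are at the ends of higher index. All remaining markers are at the ends of lower index.

**Lemma 4** *(a) From the encoding of the start of a proper program, at most one step is enabled at any time. The steps run through the lists of the executed arcs, in order, and stop at the encoding of the halted program.*

*(b) One can compute in polynomial time an integer $\Phi(P)$ for each position $P$, and an integer weight for each marker at each end of its edge, with the following properties. Call $\Phi(P)$ plus the total marker weight the energy of a state with position $P$. Then each step, in any state where it is enabled, lowers the energy by a fixed amount $D\ge2$. Edges crossed by the head have weight zero, and head steps have $D=2$.*

PROOF: (a) Suppose the program is at $q$, which holds $\beta$. By (3), the marker of $u_4v_\beta$ is at $u_4$ and that of $u_4v_{1-\beta}$ is not. So the first step of arc $(q,\beta)$ is the only one enabled, and none is enabled if that arc is absent. By Lemma 3(c), it remains to show that the later steps of the list are enabled and reach the next encoding.

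Along the walk, the head finds each marker at the lower end and leaves it at the higher end. The tail comes later and puts it back. The stem of $q$ begins with its markers at the higher ends, and the stem of $q'$ finishes that way. If $q=q'$, the tail has cleared the stem before the head reenters it.

When the tail reaches $p_{13}$, it has already restored the edge $p_4p_5$. Since the program is proper, the switch of $s$ is then oriented as in (3) for the bit $\gamma$. The detour follows this cycle. Its four tail steps are therefore enabled, and they reverse the cycle, which then encodes $1-\gamma$.

(b) The marker of $e(s)v_0(s)$ weighs $100\,w(s)$ when it is at $e(s)$, and all other weights are zero. In an encoding, this marker is at $e(s)$ exactly when $s$ holds 1. The head never crosses its edge.

Set $\Phi=100\,\varphi(q)$ at the home of $q$. By Lemma 3(a), we can choose $\Phi$ on the inner positions of each list so that each of the first 49 steps has $D=2$. The last step is a tail step, and by (1) it has $D=100\Delta-98\ge2$. □

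## 4 Swaps on Three Machines

A step changes a position and a marker together, while a swap can move only two jobs. We get around this with jobs that travel around triples of vertices. The three colors become the three machines.

**Theorem 2** *From a proper program one can construct in polynomial time a 2–forced system on three machines. Its number of jobs $n$ is linear in the number of nodes and arcs, and its sizes are $O(n)$. Its length is 77 times the number of arcs executed, and all its interchanges are swaps. The final bit of each node is determined by the final machine of one job.*

PROOF: Number the vertices of $G$ by $1,2,\dots$. Each job will have two or three *sites*, which are vertices of distinct colors. A job is permitted on machine $i\in\{0,1,2\}$ if it has a site of color $i$, and its size there is the number of that site. We then speak of the job as being at the site.

Sizes are positive, so between balanced assignments a machine that loses a job must gain one. A 2–interchange between balanced assignments is thus a swap of two jobs that have equal sizes on each of the two machines. In other words, two jobs trade sites. Conversely, every such trade preserves the loads.

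There are four kinds of jobs.

1. Each head step from $P=(t,h)$ to $P'=(t,h')$ has a *head job*. It costs 0 at $h$ and at $h'$, and $\Phi(P')=\Phi(P)-2$ at $t$.
2. Each tail step from $P=(t,h)$ to $P'=(t',h)$ has a *tail job*. It costs 0 at $h$, $\Phi(P)-1$ at $t$, and $\Phi(P')$ at $t'$.
3. Each edge that the head never crosses has an *edge job*. Its sites are the ends of the edge, and its costs are the marker weights.
4. The initial position $P=(t,h)$ has a *start job*. It costs 0 at $h$ and $\Phi(P)$ at $t$. We treat it as the job of a step entering $P$.

Any two sites of a job form an edge or a position. By Lemma 3(a) they do not form both. By the same lemma, the jobs having both vertices of a position $P=(t,h)$ as sites are exactly the jobs of the steps that enter or leave $P$. All of these cost 0 at $h$, and their cost at $t$ is

$$\begin{cases}\Phi(P)&\text{for a step entering }P,\\ \Phi(P)-1&\text{for a tail step leaving }P,\\ \Phi(P)-2&\text{for a head step leaving }P.\end{cases}\tag{4}$$

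The *carriers* of an edge are its edge job, or else the jobs of the head steps that cross it. Given a placement of the markers, call an assignment *resting* if the following hold.

- Every tail job, and the start job, is at its site $h$.
- Every edge job is where its marker is.
- For an edge that the head crosses from $y$ to $z$, all carriers are at $y$ if the marker is at $y$. If the marker is at $z$, one carrier is at $z$ and the others are at $y$.

In a resting assignment, no job is at the tail of one of its own positions.

An assignment *represents* a state with position $P=(t,h)$ if it arises from a resting assignment by moving, from $h$ to $t$, the job of one step entering $P$. Call this job *active*. Let $\sigma_0$ represent the initial state, with the start job active.

Consider an assignment that represents a state, with position $P$, of the run in Lemma 4(a). There are two kinds of trades.

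(i) *The sites form an edge.* A trade between two carriers leaves the cost unchanged. The only other job that can take part is an active tail job, because a resting tail job is at neither end of its edge. That job would go back across its edge in exchange for a carrier. This changes the cost by $D-1>0$, where $D$ belongs to its step.

(ii) *The sites form a position.* The job at the tail must be the active job. So the position is $P$ or, if a head job is active, the position that its step leaves. In the latter case the active job already has the least cost in (4), and nothing is gained. At $P$, by (4), the trade saves cost exactly when the other job belongs to a step leaving $P$.

We claim that the job of a step leaving $P$ is at the head of $P$ exactly when the step is enabled. If $P$ is a home, this holds because the job is the only carrier of a switch edge, by Lemma 3(c) and (d). Otherwise just one step leaves $P$. It is enabled by Lemma 4(a), and its job is at the head by the definition of a resting assignment.

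So there is exactly one improving trade if a step is enabled, and none otherwise. The trade returns the active job to rest and brings the job of the enabled step to the tail of $P$.

If the step is a head step from $(t,h)$ to $(t,h')$, the result represents the next state. The resting site of the new active job is $h'$.

Suppose it is a tail step from $P=(t,h)$ to $P'=(t',h)$. Its job is now at $t$ and all others are resting. As before, trades between carriers gain nothing, so an improving trade must move this job.

A trade between $t$ and $h$ raises the cost by 1, by (4), since no other step leaves $P$. A trade between $t$ and $t'$ needs a carrier at $t'$. The marker is at $t'$, so by Lemma 3(d) exactly one carrier is there. This trade changes the cost by $1-D<0$. It is thus the only improving trade, and its result represents the next state.

Each executed arc therefore takes $23+2\cdot27=77$ swaps. At the end, the edge job of $e(s)v_0(s)$ is on machine 1 exactly when $s$ holds 1. Finally, every edge has a carrier, so $G$ has at most $2n$ vertices and the sizes are at most $2n$. □

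## 5 Larger Interchanges on Two Machines

By Theorem 1, the third machine is necessary for swaps. It is not necessary once three jobs can move.

**Theorem 3** *Fix $k\ge3$. From a proper program one can construct in polynomial time a $k$–forced system on two machines. Its number of jobs $n$ is linear in the number of nodes and arcs, and its sizes are $n^{O(k)}$. Its length is 50 times the number of arcs executed. The final bit of each node is determined by the final machine of one job.*

PROOF: Subdivide each edge of $G$ into $k-2$ *links*, and let $N$ be the resulting number of vertices. Give the vertices positive integer labels $\lambda(y)$ such that

$$\sum_y \nu_y\lambda(y)\ne0\quad\text{for every integer vector }\nu\text{ with }0<\sum_y|\nu_y|\le2k. \tag{5}$$

The usual greedy construction of Sidon sets does this in polynomial time. Label the vertices in turn. Each vector $\nu$ excludes at most one value for the last vertex in its support, so labels up to $\Lambda=(2N+1)^{2k}+1$ suffice. Let $R=2k\Lambda+1$.

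Every job is permitted on both machines and has the same size on each.

1. A link $yz$ with $\lambda(y)<\lambda(z)$ has a job of size $\lambda(z)-\lambda(y)$. We say that it is at $z$ when on machine 1, and at $y$ when on machine 2. On each edge of $G$, one link job costs, at each end, the marker weight of the corresponding end of the edge. The others cost 0.
2. A position $P=(t,h)$ has a job of size $R+\lambda(t)-\lambda(h)$. It costs $\Phi(P)$ on machine 1 and 0 on machine 2.

To represent a state, put the job of its position on machine 1 and the other position jobs on machine 2. Put each link job at the end that lies toward the marker of its edge. The cost is then the energy. Let $\sigma_0$ represent the initial state.

Consider a $k$–interchange from an assignment that represents a state. Write $[y]$ for the unit vector of vertex $y$, and form a vector $\nu$ as follows. A link job moving from $y$ to $z$ contributes $[z]-[y]$. A position job $(t,h)$ contributes $[t]-[h]$ if it moves to machine 1, and the negative of this if it leaves.

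The load of machine 1 changes by $Rd+\sum_y\nu_y\lambda(y)$, where $d$ is its net gain of position jobs. The load of machine 2 changes by the opposite amount. Since $\sum_y|\nu_y|\le2k$, the choice of $R$ and (5) show that the loads are preserved exactly when $d=0$ and $\nu=0$.

Suppose they are preserved. Since $\nu$ vanishes at the subdividing vertices, on each edge of $G$ either all link jobs move or none does. So the interchange moves whole markers, using $k-2$ jobs for each.

If no position job moves, then $\nu=0$ implies that the edges whose markers move contain a cycle. As $G$ has no triangle, this takes at least $4(k-2)>k$ jobs, which is impossible.

Hence the current position $(t,h)$ is replaced by one other position $(t',h')$, and at most one marker moves. Distinct positions have distinct vectors, so one marker does move, say from $y$ to $z$. Then

$$[t']-[h']-[t]+[h]+[z]-[y]=0 .$$

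Two of the first four terms must cancel. So either $t=t'$ and the marker goes from $h$ to $h'$, or $h=h'$ and it goes from $t'$ to $t$. By Lemma 3(b), a step joins the two positions. The interchange therefore performs an enabled step or undoes one. By Lemma 4(b), it saves cost in the first case only.

Conversely, an enabled step moves exactly $k$ jobs and has $d=0$ and $\nu=0$. Lemma 4(a) now shows that the system is $k$–forced with the stated length. The final bit of $s$ can be read from any link job of $e(s)v_0(s)$. □

## 6 Worst Case Results

We can now return to LR–Heuristic.

**Theorem 4** *Fix $m\ge2$ and $k\ge2$, not both equal to 2. There is a family of instances of GAP with $m$ machines, whose sizes and capacities are positive integers polynomially bounded in the number of jobs $n$, such that:*

*(a) On every instance LR–Heuristic schedules all jobs. From its solution until $k$–opting stops, exactly one improving $k$–interchange exists at each time. For $k=2$ it is a swap.*

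*(b) For infinitely many $n$, the family contains an instance on which $k$–opting then makes $2^{\Omega(n)}$ interchanges.*

*(c) On this family it is PSPACE–hard to decide whether LR–Heuristic followed by $k$–opting leaves a given job on a given machine.*

PROOF: Take the programs of Lemma 2. Apply Theorem 2 if $k=2$, in which case $m\ge3$, and Theorem 3 if $k\ge3$. Add machines until there are $m$, and apply Lemma 1.

By Lemma 1(a), LR–Heuristic returns $\sigma_0$. By Lemma 1(b), the improving interchanges from there on are exactly those of the forced system. This proves (a). Parts (b) and (c) follow from the two parts of Lemma 2. □

For example, on three machines the counter with $r$ bits gives $100r$ jobs for steps, $2r+4$ edge jobs, one start job, and the three jobs of Lemma 1. So $n=102r+8$, the capacities are $O(n^3)$, and exactly $77(2^{r+1}-2)$ swaps are made.

There are only $m^n$ assignments, so the exponent in (b) has the right order. Theorem 1 shows that the excluded cases really are exceptions. Exponentially large costs are also unavoidable, since with integer costs each interchange saves at least 1.

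If the number of machines may grow and the start is prescribed, sizes are not needed at all.

**Theorem 5** *For infinitely many $n$ there is an ordinary $n\times n$ assignment problem, with a starting assignment, from which every maximal sequence of improving swaps has length $2^{\Omega(n)}$. Given an assignment problem and a start, it is PSPACE–hard to decide whether swapping leaves a given job on a given machine, even when the sequence of swaps is unique.*

PROOF: Take the system of Theorem 2. For each job, create a machine that holds one job and is located at that job's site in $\sigma_0$. On a machine located at one of its sites, a job has the cost of that site. On any other machine, give it a cost so large that no improving swap sends it there.

A swap between machines at the same vertex saves nothing. The improving swaps are therefore exactly the improving trades of Theorem 2, and Lemma 2 applies. □

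In conclusion, the relaxation bounds the work of LR–Heuristic but gives no polynomial bound on the interchanges that follow it. The difficulty lies in the interchanges themselves: the instances of Theorem 4 can be solved exactly in polynomial time, by dynamic programming over the machine loads. Our results concern the worst case only, and they do not cover the randomized improvement heuristic of [10]. They also leave open whether, for fixed $m\ge3$ and arbitrary sizes, some other method can turn a feasible assignment into a 2–optimal one in polynomial time.
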